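# About the characterization of Archimax copulas by their symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract:** Archimedean copulas are characterized by associativity and extreme-value copulas by max-stability, whereas Archimax copulas are defined by a formula. We characterize them intrinsically in every dimension $d$. A copula whose diagonal is strictly increasing and lies strictly below the identity on $(0,1)$ is Archimax, with a generator that need not be $d$-monotone, if and only if the group of distortions leaving it invariant is not cyclic. Equivalently, it commutes with all of its nested diagonals. The proof rests on a second result, which needs no smoothness or moment assumptions. If a positive random vector with common marginal survival function $\varphi$ has survival function $\varphi\circ N$, where $N$ is a norm or just homogeneous of order one, then $N(\mathbf x^{1/\beta})^\beta$ is a stable tail dependence function for $\beta=c(\varphi)/\log d$. The order $1/\log d$ is optimal, and the statement fails for infinite exchangeable sequences. It also fails for the exponent measures behind reciprocal Archimax copulas.

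**Keywords:** Archimax copula, stable tail dependence function, distortion, norm-symmetric survival function, exchangeable sequence

**MSC 2020:** 62H05, 60E05, 60G70, 39B22

## 1 Introduction

A copula is a distribution function on $[0,1]^d$ with uniform margins. Throughout, $d\ge2$, and inequalities, powers and functions of one variable act componentwise on vectors. Our subject is the family of Archimax copulas, introduced in [1] for $d=2$ and studied for general $d$ in [2]. These are the copulas of the form

$$C_{\varphi,\ell}(\mathbf u)=\varphi\big(\ell(\varphi^{-1}(u_1),\dots,\varphi^{-1}(u_d))\big).\tag{1}$$

The *generator* $\varphi:[0,\infty)\to[0,1]$ is continuous and non-increasing, satisfies $\varphi(0)=1$ and $\varphi(\infty)=0$, and decreases strictly until it reaches zero. We call it *positive* if it has no zero. The *stable tail dependence function* is $\ell(\mathbf x)=\mathbb E[\max_i x_iW_i]$, with non-negative random variables $W_i$ of unit mean. For (1) to be a copula it suffices that $\varphi$ is $d$-monotone, see [2]. This is not necessary, and as in [3] we do not make it part of the definition.

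The simulation algorithm of Mai [10] starts from the observation that bivariate Archimax copulas belong to survival functions $\varphi\circ\ell$, where $\ell$ may be any normalized orthant-monotonic norm. For $d\ge3$, many such norms are not stable tail dependence functions. This raises two questions. Do the other norms lead to new copulas? And which property of a copula singles out the form (1)?

For both parent families the second question has a classical answer. By Ling's theorem [9], a bivariate copula is Archimedean if and only if it is associative and $C(u,u)<u$ on $(0,1)$. A copula is an extreme-value copula if and only if $C(\mathbf u^t)=C(\mathbf u)^t$ for all $t>0$.

To state the answer for (1), we call an increasing bijection $h$ of $[0,1]$ a *symmetry* of $C$ if

$$C(h(u_1),\dots,h(u_d))=h(C(\mathbf u)),\qquad \mathbf u\in[0,1]^d.\tag{2}$$

The symmetries form a group $\mathcal G(C)$. We count the trivial group as cyclic. The *nested diagonals* of $C$ form the smallest family of functions on $[0,1]$ that contains the identity and, together with $\tau_1,\dots,\tau_d$, also $u\mapsto C(\tau_1(u),\dots,\tau_d(u))$. Examples are the diagonal $\delta(u)=C(u,\dots,u)$ and the function $C(u,\dots,u,\delta(u))$.

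**Assumption 1.** (Regular diagonal) The diagonal $\delta$ is strictly increasing, and $\delta(u)<u$ for $0<u<1$.

Every copula with a positive density satisfies this assumption. Under Assumption 1, Theorem 3.2 shows that three properties are equivalent:

- $C$ is Archimax.
- $\mathcal G(C)$ is not cyclic.
- Every nested diagonal satisfies (2).

Two symmetries that are not powers of a common one thus force the form (1). For a bivariate Archimedean copula, written as a multiplication, the third property is the rule $(uv)^n=u^nv^n$.

From the symmetries we will construct a random vector of the following kind, which leads back to the first question.

**Assumption 2.** (Homothetic survival function) The random vector $\mathbf X$ takes values in $(0,\infty)^d$, its components have a common survival function $\varphi$, and

$$\mathbb P(\mathbf X>\mathbf x)=\varphi(N(\mathbf x)),\qquad \mathbf x\in(0,\infty)^d,$$

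for some $N:(0,\infty)^d\to(0,\infty)$ that is homogeneous of order one.

Equivalently, each weighted minimum $\min_iX_i/x_i$ has the law of $X_1/N(\mathbf x)$. We call $\beta>0$ an *exponent* of $\mathbf X$ if

$$\ell_\beta(\mathbf x)=N(\mathbf x^{1/\beta})^\beta$$

is a stable tail dependence function. If this holds and $\varphi$ is a generator, then the survival copula of $\mathbf X$ is Archimax with generator $\varphi(x^{1/\beta})$.

If $\mathbb E[X_1^{-\beta}]<\infty$, then $\beta$ is an exponent for an elementary reason:

$$\ell_\beta(\mathbf x)=\mathbb E\big[\max_i x_iX_i^{-\beta}\big]\big/\,\mathbb E\big[X_1^{-\beta}\big].$$

However, the symmetries of a copula give no control over moments. Theorem 2.3 shows that none is needed: under Assumption 2 alone there is an exponent of order $1/\log d$, with a constant that depends only on the bulk of the marginal law. So the other norms do not lead to new copulas. Theorem 4.1 shows that this order cannot be improved.

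The link between bivariate Archimax copulas and invariance under distortions goes back to [7]. Criteria for the Archimax form are studied in [16], and distortions of extreme-value copulas in [6]. Identifiability of $(\varphi,\ell)$ is treated in [3] and, together with convergence for $d=2$, in [4]. We are not aware of a result that derives both parameters from invariance alone. With weighted sums in place of weighted minima, Assumption 2 describes the multivariate versions of Eaton [5]. Theorem 2.3 is the counterpart for minima of a conjecture of Misiewicz about these. That conjecture is also easy under moment assumptions, see Koldobsky [8] for its history and for a proof of the weaker conjecture of Lisitsky.

We use two known results. For $\mathbf a\le\mathbf b$ and $\emptyset\ne I\subseteq\{1,\dots,d\}$ put

$$\Delta^I_{\mathbf a,\mathbf b}F=\sum_{J\subseteq I}(-1)^{|J|}F(\mathbf b_J,\mathbf a_{J^c}).$$

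If $F$ is a survival function, this is a probability and hence non-negative.

**Theorem 1.1.** (Ressel [14]) A function $\ell:[0,\infty)^d\to[0,\infty)$ is a stable tail dependence function if and only if it is homogeneous of order one, equals one at the unit vectors, and satisfies $\Delta^I_{\mathbf a,\mathbf b}\ell\le0$ for all $I,\mathbf a,\mathbf b$.

**Theorem 1.2.** (Hölder, see [12, Section 2.2]) Let $\mathcal G$ be a non-cyclic group of increasing bijections of $(0,1)$ in which only the identity has a fixed point. Then there are a homomorphism $\theta:\mathcal G\to\mathbb R$ with dense range and a continuous non-decreasing surjection $\sigma:(0,1)\to\mathbb R$ such that $\sigma(h(u))=\sigma(u)+\theta(h)$ for all $h$ and $u$.

Section 2 treats random vectors under Assumption 2, and Section 3 derives the characterization of Archimax copulas. Section 4 uses symmetric norms to prove optimality. Section 5 turns to the reciprocal case, and Section 6 concludes.

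## 2 From a homogeneous function $N$ to a stable tail dependence function

We work under Assumption 2. The number $N(\mathbf x)$ is determined by the law of $\min_iX_i/x_i$, and comparing quantiles shows that $N$ is non-decreasing. If $\mathbf x_n\to\mathbf x\in[0,\infty)^d\setminus\{\mathbf 0\}$, then the weighted minima converge almost surely in $(0,\infty)$, so $N(\mathbf x_n)$ converges. Hence $N$ extends continuously to $[0,\infty)^d$, with value one at the unit vectors.

Put $\mathbf Y=\log\mathbf X$ and $L(\mathbf y)=\log N(e^{\mathbf y})$. Then $L$ is non-decreasing and $L(\mathbf y+t\mathbf 1)=L(\mathbf y)+t$. In particular, $L$ is $1$-Lipschitz for the maximum norm.

Let $\mathcal F$ be the set of smooth survival functions $f$ on $\mathbb R$, with bounded and integrable derivatives of all orders, for which $f\circ L$ is a survival function on $\mathbb R^d$. It has the following properties.

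- $\mathcal F$ is convex and invariant under translations.
- If $G$ is standard normal, $V$ is any real random variable, and $\mathbf Y,V,G$ are independent, then $\mathcal F$ contains the survival function of $Y_1+V+G$. The associated vector is $\mathbf Y+(V+G)\mathbf 1$.
- $\mathcal F$ is closed under products, which correspond to componentwise minima of independent vectors.

The idea is to find $f\in\mathcal F$ whose first $d$ derivatives at one point are proportional to those of $-e^{\beta u}$. By duality this is a question about polynomials, for which we need two lemmas. The first is a variant of the Markov inequality for the weight $e^{-|x|}$ of Nevai and Totik [13], and we include a short proof. We write $H_d=\sum_{k=1}^d1/k$.

**Lemma 2.1.** (Polynomials of exponential growth) Let $P$ be a polynomial of degree at most $d$ with $|P(\mathrm i\xi)|\le Me^{b|\xi|}$ for all real $\xi$, where $M,b>0$. Then $|P(z)|\le eM\exp(6bH_d|z|)$ for all $z\in\mathbb C$.

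**Proof.** By scaling we may take $M=b=1$. Let $W(z)=\prod_{k=1}^d(1+6z/k)$. For $|\xi|\le d$ we have $|W(\mathrm i\xi)|\ge6^{\lfloor|\xi|\rfloor}\ge e^{|\xi|-1}$. For $|\xi|\ge d$, the Bernstein–Walsh bound on the growth of a polynomial outside an interval gives

$$|P(\mathrm i\xi)|\le e^d(2|\xi|/d)^d\le(6|\xi|/d)^d\le|W(\mathrm i\xi)|.$$

Thus $|P/W|\le e$ on the imaginary axis. As $P/W$ is bounded and analytic in the right half-plane, the maximum principle gives $|P(z)|\le e|W(z)|\le e\exp(6H_d|z|)$ there. For the left half-plane consider $P(-z)$. $\square$

We write $\hat r(\xi)=\int e^{-\mathrm i\xi u}r(u)\,du$. A characteristic function may have zeros or decay very fast, so a single element of $\mathcal F$ need not say anything about high frequencies. The next lemma reaches them by taking products.

**Lemma 2.2.** (Polynomials that preserve positivity) Suppose that $|\mathbb E[e^{\mathrm i\xi Y_1}]|\ge1/2$ for $|\xi|\le1$. Let $P(z)=\sum_{k=1}^dp_kz^{k-1}$ be a real polynomial such that $r_f=-\sum_{k=1}^dp_kf^{(k)}$ is non-negative for every $f\in\mathcal F$. Then

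$$|P(\mathrm i\xi)|\le4e^{16|\xi|}P(0),\qquad\xi\in\mathbb R.$$

**Proof.** We have $\hat r_f(\xi)=-P(\mathrm i\xi)\widehat{f'}(\xi)$ and $\hat r_f(0)=P(0)$. Since $r_f\ge0$,

$$|P(\mathrm i\xi)|\,|\widehat{f'}(\xi)|\le P(0),\qquad f\in\mathcal F.\tag{3}$$

Applied to the survival function of $Y_1+G$, this gives $|P(\mathrm i\xi)|\le2e^{1/2}P(0)$ for $|\xi|\le1$.

Now take a copy $Y_1'$ of $Y_1$ and a unit exponential variable $E$, with all variables independent. Let $f_\pm\in\mathcal F$ be the survival functions of $Y_1-Y_1'\pm E+G$, and put $\rho=f_+-f_-$. Since $\mathbb P(E>u)-\mathbb P(-E>u)=e^{-|u|}$, we get

$$\hat\rho(\xi)=\frac{2}{1+\xi^2}\,\big|\mathbb E[e^{\mathrm i\xi Y_1}]\big|^2e^{-\xi^2/2}\ \ge\ \tfrac17\,1_{[-1,1]}(\xi).$$

The $n$-fold convolution of $1_{[-1,1]}$ at $\xi$ is the volume of the set of $(s_1,\dots,s_{n-1})$ with $|s_j-s_{j-1}|\le1$ for $1\le j\le n$, where $s_0=0$ and $s_n=\xi$. If $|\xi|\le n/2$, this set contains the cube given by $|s_j-j\xi/n|\le1/4$. Therefore

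$$\widehat{\rho^n}(\xi)=(2\pi)^{1-n}\hat\rho^{*n}(\xi)\ge(28\pi)^{-n},\qquad|\xi|\le n/2.$$

The function $\rho^n$ is a signed sum of $2^n$ elements of $\mathcal F$. So (3) yields $|\xi P(\mathrm i\xi)|\le(56\pi)^nP(0)$ for $|\xi|\le n/2$. For $|\xi|\ge1$ choose $n=\lceil2|\xi|\rceil\le3|\xi|$ and use $3\log(56\pi)<16$. $\square$

**Theorem 2.3.** (Existence of an exponent) Let Assumption 2 hold, and choose $\xi_0>0$ such that $|\mathbb E[e^{\mathrm i\xi\log X_1}]|\ge1/2$ for $|\xi|\le\xi_0$.

(a) The function $N(\mathbf x^{1/\beta})^\beta$ is a stable tail dependence function whenever
$$0<\beta\le\frac{\xi_0}{3000\,H_d}.$$

(b) For every $R>0$ there is a $d_0$, depending only on $R$ and $\varphi$, such that $R/H_d$ is an exponent if $d\ge d_0$.

A suitable $\xi_0$ always exists, because characteristic functions are continuous.

**Proof.** Replacing $\mathbf X$ by $\mathbf X^{\xi_0}$ divides all exponents by $\xi_0$, so we may assume $\xi_0=1$. Consider the convex cone

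$$\mathcal K=\big\{-c\,\big(f'(0),\dots,f^{(d)}(0)\big):c>0,\ f\in\mathcal F\big\}\subseteq\mathbb R^d.$$

*Step 1: If $(\beta,\beta^2,\dots,\beta^d)\in\mathcal K$, then $\beta$ is an exponent.* Take $c$ and $f$ with $-cf^{(k)}(0)=\beta^k$ for $1\le k\le d$. By Taylor's formula, uniformly for $u,u_0$ in a compact set,

$$e^{\beta u}=e^{\beta u_0}\big(1+cf(0)-cf(u-u_0)\big)+O(|u-u_0|^{d+1}).\tag{4}$$

Fix $I$ and $\mathbf a\le\mathbf b$ in $\mathbb R^d$, and cut each $[a_i,b_i]$ with $i\in I$ into $n$ equal parts. Then $\Delta^I_{\mathbf a,\mathbf b}e^{\beta L}$ is the sum of the corresponding differences over at most $n^d$ cells. On each cell we apply (4) with $u=L(\mathbf y)$, and with $u_0$ the value of $L$ at the lower corner.

The constant terms cancel in the difference. The function $f(L-u_0)$ is a survival function, so its difference is non-negative. Since $L$ is Lipschitz, each cell contributes at most $O(n^{-d-1})$. Summing and letting $n\to\infty$, we obtain $\Delta^I_{\mathbf a,\mathbf b}e^{\beta L}\le0$.

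These inequalities carry over to $\ell_\beta(\mathbf x)=\exp\{\beta L(\beta^{-1}\log\mathbf x)\}$, and by continuity to the boundary of the orthant. Theorem 1.1 now applies.

*Step 2: Proof of (a).* Suppose that $\beta$ is not an exponent. By Step 1 and the separation theorem, there is a $\mathbf p\ne\mathbf 0$ whose scalar product is non-negative on $\mathcal K$ and non-positive at $(\beta,\dots,\beta^d)$. The associated polynomial $P$ satisfies $P(\beta)\le0$. It meets the hypothesis of Lemma 2.2 because $\mathcal F$ is translation invariant. As $P\ne0$, that lemma forces $P(0)>0$, and we normalize $P(0)=1$. Lemma 2.1 gives

$$|P(z)|\le4e\exp(96H_d|z|),\qquad z\in\mathbb C.\tag{5}$$

On the disc $|z|\le1/(96H_d)$ we thus have $|P(z)-1|\le4e^2+1<31$. By the Schwarz lemma, $|P(z)-1|\le2976H_d|z|$ there. Hence $P(\beta)\le0$ is impossible for $\beta\le1/(3000H_d)$.

*Step 3: Proof of (b).* If (b) fails, Step 2 provides dimensions $d_n\to\infty$ and polynomials $P_n$ that satisfy (5), $P_n(0)=1$ and $P_n(R/H_{d_n})\le0$. By Montel's theorem, a subsequence of $F_n(z)=P_n(z/H_{d_n})$ converges locally uniformly to an entire function $F$ with $F(R)\le0$.

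Let $f$ be the survival function of $Y_1+G$, which does not depend on $n$. For each $P_n$, the function $r_f$ is a probability density. So $-F_n(\mathrm i\xi)\widehat{f'}(\xi/H_{d_n})$ is a characteristic function. By Lévy's continuity theorem, so is its limit $F(\mathrm i\xi)$. A law with an entire characteristic function has all exponential moments, and $F$ is then its moment generating function. Thus $F(R)>0$, a contradiction. $\square$

**Remark 2.4.** (Discrete choice) Laws of this kind appear in random utility theory as those for which the optimal value is independent of the optimal alternative, see [15]. Integrating the difference of two survival functions gives
$$\mathbb E\big[\min_iY_i-\min_i(Y_i-y_i)\big]=L(\mathbf y)-L(\mathbf 0).$$
So for almost all $\mathbf y$, the index $i$ minimizes $Y_i-y_i$ with probability $\partial_iL(\mathbf y)$, whatever $\varphi$ is. By Theorem 2.3, $\exp(-N^\beta)$ is a min-stable survival function with the same $L$. Every model satisfying Assumption 2 therefore has, up to the unit of utility, the choice probabilities of one of McFadden's generalized extreme value models [11].

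## 3 Characterization of $C_{\varphi,\ell}$ in terms of its symmetries

Every Archimax copula satisfies $C(\varphi(\mathbf x))=\varphi(\ell(\mathbf x))$ for all $\mathbf x\ge\mathbf 0$. By induction, each nested diagonal satisfies $\tau(\varphi(x))=\varphi(tx)$ for some $t\ge1$, and hence satisfies (2). If $\varphi$ is positive, all the maps

$$h_t(u)=\varphi(t\varphi^{-1}(u)),\qquad t>0,$$

are symmetries.

For the converse we must exclude degenerate behavior of $\mathcal G(C)$. The following lemma says that $C$ is not compatible with any coarsening of the unit interval. We will apply it four times.

**Lemma 3.1.** (No coarsening) Let $C$ satisfy Assumption 1. Let $\mathcal B$ be a covering of $(0,1)$ by compact subintervals of $(0,1)$, possibly singletons, with pairwise disjoint interiors. Suppose that $C$ maps each product of $d$ members of $\mathcal B$ into some member of $\mathcal B$. Then all members are singletons.

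**Proof.** Suppose that $B=[a,b]\in\mathcal B$ with $a<b$, and let $\mathbf U\sim C$. Since
$$\mathbb P(a<\max_jU_j\le b)=\delta(b)-\delta(a)>0,$$
there is an $i$ with $\mathbb P(U_i>a,\ \mathbf U\le b\mathbf 1)>0$.

Let $D(u,v)$ be the value of $C$ with $u$ in position $i$ and $v$ elsewhere. For $v\in[b,1]$, the interval $J(v)=[D(a,v),D(b,v)]$ has length

$$\mathbb P(a<U_i\le b,\ U_j\le v\text{ for }j\ne i)>0.$$

By hypothesis, $J(v)$ lies in a member of $\mathcal B$ for $v<1$, and $J(1)=B$. The midpoint of $J(v)$ thus moves continuously within the disjoint union of the interiors of the members. By connectedness it stays in the interior of $B$.

The interval $C(B^d)=[\delta(a),\delta(b)]$ contains $J(b)$ and lies in some member. That member has the midpoint of $J(b)$ in its interior, so it is $B$. Hence $\delta(a)\ge a$, which contradicts Assumption 1. $\square$

We now come to the main result. It leaves out only the comonotonicity copula $\min_iu_i$, which is Archimax and has every increasing bijection as a symmetry.

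**Theorem 3.2.** (Intrinsic characterization) For a $d$-dimensional copula $C$ other than $\min_iu_i$, the following are equivalent.

(i) $C$ is an Archimax copula with a positive generator $\varphi$.

(ii) For all $u,v\in(0,1)$ there is a symmetry $h$ with $h(u)=v$.

(iii) Assumption 1 holds, and $\mathcal G(C)$ is not cyclic.

(iv) Assumption 1 holds, and every nested diagonal satisfies (2).

In this case $\mathcal G(C)=\{h_t:t>0\}$, and every generator of $C$ has the form $\varphi(cx^p)$ with $c,p>0$.

**Proof.** Recall that $\delta$ is the identity only for the copula $\min_iu_i$. By (2), every symmetry commutes with $\delta$.

*(i) implies (ii) and (iv).* We have $\delta=h_{\ell(\mathbf 1)}$, so $\ell(\mathbf 1)>1$ and Assumption 1 holds. The rest was noted at the start of this section.

*(ii) implies (iii).* Consider the set of fixed points of $\delta$ in $(0,1)$, and the set of points of $(0,1)$ near which $\delta$ is constant. Both are invariant under $\mathcal G(C)$, and neither is all of $(0,1)$. By (ii) both are empty, which is Assumption 1. Moreover, $\mathcal G(C)$ is uncountable and so not cyclic.

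*(iv) implies (iii).* A nested diagonal $\tau$ is continuous and non-decreasing, maps $(0,1)$ onto itself, and satisfies $\tau(u)\le u$. By (2), Lemma 3.1 applies to its level sets in $(0,1)$. Hence $\tau$ is injective and belongs to $\mathcal G(C)$.

Suppose that $\mathcal G(C)$ is cyclic. Then the subgroup generated by the nested diagonals consists of the iterates $g^k$, $k\in\mathbb Z$, of a single map $g$. As $\delta$ is one of them, $g$ has no fixed point in $(0,1)$, and we may assume $g(u)<u$.

The integers $k$ for which $g^k$ is a nested diagonal are non-negative and generate $\mathbb Z$. They are closed under addition, because nested diagonals are closed under composition. So they include all large integers. Substituting $u=g^n(u')$ with $n$ large, we see that for each $\mathbf m\in\mathbb Z^d$ there is a $k$ with

$$C(g^{m_1}(u),\dots,g^{m_d}(u))=g^k(u)\quad\text{for all }u.$$

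The intervals $[g^{m+1}(1/2),g^m(1/2)]$, $m\in\mathbb Z$, now contradict Lemma 3.1.

*(iii) implies (i).* We first show that a symmetry $h$ with a fixed point $u_0\in(0,1)$ is the identity. All the points $\delta^k(u_0)$, $k\in\mathbb Z$, are fixed by $h$, and they accumulate at $0$ and $1$. Let $\mathcal B$ consist of the fixed points in $(0,1)$ and the closures of the gaps between them.

For $u\in(0,1)$ put $u^\pm=\lim_{n\to\pm\infty}h^n(u)$. These two limits are constant on each open gap, and they are the endpoints of a member of $\mathcal B$ that contains $u$. By (2) and continuity,

$$C(\mathbf u)^\pm=C(u_1^\pm,\dots,u_d^\pm).$$

So $C$ maps any product of open gaps and fixed points into a single member, and by continuity the same holds for the closure of this product. Lemma 3.1 shows that there are no gaps.

We may therefore take $\sigma$ and $\theta$ from Theorem 1.2. Suppose that $\sigma(u_i)=\sigma(v_i)$ for all $i$. If $\theta(h)>0$, then $\mathbf v\le h(\mathbf u)$, and (2) gives

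$$\sigma(C(\mathbf v))\le\sigma(C(\mathbf u))+\theta(h).$$

Letting $\theta(h)\downarrow0$ and exchanging $\mathbf u$ and $\mathbf v$, we get $\sigma(C(\mathbf u))=\sigma(C(\mathbf v))$. Lemma 3.1 thus applies to the level sets of $\sigma$, and $\sigma$ is a homeomorphism.

Define the positive generator $\varphi_0(x)=\sigma^{-1}(-\log x)$ and the function $N(\mathbf x)=\varphi_0^{-1}(C(\varphi_0(\mathbf x)))$. Since $h(\varphi_0(x))=\varphi_0(e^{-\theta(h)}x)$, equation (2) gives $N(t\mathbf x)=tN(\mathbf x)$ for a dense set of $t>0$. By continuity this holds for all $t>0$.

For $\mathbf U\sim C$, the vector $\varphi_0^{-1}(\mathbf U)$ therefore satisfies Assumption 2. By Theorem 2.3 it has an exponent $\beta$. Then $C=C_{\varphi,\ell_\beta}$ with $\varphi(x)=\varphi_0(x^{1/\beta})$.

*The last assertion.* Every symmetry agrees with some $h_t$ at the point $1/2$. It then equals $h_t$, since only the identity has a fixed point in $(0,1)$. Any other generator $\tilde\varphi$ of $C$ is positive, as otherwise $\delta$ would vanish near zero. So it yields the same group. Hence $\chi=\varphi^{-1}\circ\tilde\varphi$ satisfies $\chi(tx)=a(t)\chi(x)$ for some function $a$. Being continuous and increasing, $\chi$ equals $cx^p$. $\square$

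**Corollary 3.3.** (Limits) A pointwise limit of $d$-dimensional Archimax copulas is Archimax, provided that it satisfies Assumption 1.

**Proof.** Copulas are uniformly Lipschitz, so the copulas converge uniformly, and by induction so does each nested diagonal. The identities in (iv) hold for all Archimax copulas and pass to the limit. $\square$

The next two examples show that one symmetry is not enough, and that the condition $\delta(u)<u$ cannot be dropped from (iii).

**Example 3.4.** (Infinite cyclic group) Let $\eta(x)=x\{\tfrac12+\tfrac1{25}\sin(2\pi\log_2x)\}$, so that $0<\eta'<1$, and put

$$C(e^{-x},e^{-y})=\exp\{-\max(x,y)-\eta(\min(x,y))\}.$$

This is the survival function of a common shock model, with cumulative hazard $\eta(x)$ for each individual shock and $x-\eta(x)$ for the common one. So $C$ is a copula. It satisfies Assumption 1, and $u\mapsto u^2$ is a symmetry.

If $C$ were Archimax, it would commute with $\delta$. With $D(x)=x+\eta(x)$, this means $D(x)+\eta(D(y))=D(x+\eta(y))$ for $y<x$. Differentiating in $x$ would show that $D'$ is constant, which is false. So $C$ is not Archimax, and $\mathcal G(C)$ is infinite cyclic by Theorem 3.2.

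**Example 3.5.** (Ordinal sum) The ordinal sum of two independence copulas on $[0,1/2]$ and $[1/2,1]$ has a strictly increasing diagonal. Its group contains a copy of $\mathbb R^2$, because the two blocks can be distorted separately. It is not Archimax, since its diagonal fixes $1/2$ without being the identity.

## 4 The case of symmetric norms on sequences

Suppose that all finite sections of a sequence $X_1,X_2,\dots$ satisfy Assumption 2, and let $\beta_d$ be the supremum of the exponents of $(X_1,\dots,X_d)$. This sequence is non-increasing, and every $\beta\in(0,\beta_d)$ is an exponent by [3, Lemma 2.3]. Theorem 2.3(b) gives $\beta_d\log d\to\infty$. The divergence can be arbitrarily slow.

**Theorem 4.1.** (Optimality of the order $1/\log d$) For every positive sequence $\omega_d\to\infty$ there is an exchangeable sequence with survival function $\varphi\circ N$, where $\varphi$ is a positive generator and $N$ is a normalized, symmetric, orthant-monotonic norm on the finitely supported sequences, such that

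$$\liminf_{d\to\infty}\frac{\beta_d\log d}{\omega_d}=0.$$

**Proof.** We perturb the norm $\|\cdot\|_\infty+\|\cdot\|_1$. The perturbation has a singularity that a heavy-tailed generator absorbs, but a power function does not. We write $\mathcal L$ for the Laplace transform. The letter $K$ denotes constants that may change from line to line and do not depend on $u$, $a$, $\beta$, $d$ or $n$.

*Step 1: The generator.* Choose increasing integers $d_n$ with $\omega_{d_n}\ge n^2$ and $c_n=\frac1{10}\log d_n\ge n^2$. Put

$$\gamma(u)=\sum_{n\ge1}2^{-n}\frac{c_n}{\pi(c_n^2+u^2)},\qquad\varphi_0(t)=\int_{\mathbb R}\exp(-te^r)\gamma(r)\,dr.$$

The even density $\gamma$ satisfies

$$\gamma(u+t)\le(1+|t|)^2\gamma(u),\qquad|\gamma^{(j)}|\le4\cdot2^jj!\,\gamma,\qquad\gamma*\gamma\le8\gamma.\tag{6}$$

The first bound holds termwise because $c_n\ge1$. The second is Cauchy's estimate, since $|\gamma(u+z)|\le4\gamma(u)$ for complex $|z|\le1/2$. The third follows from $\gamma*\gamma(u)\le2\gamma(u/2)$.

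Let $\gamma_u(a)=\gamma(\log a-u)$ for $a>0$, and $\gamma_u(a)=0$ otherwise. From (6) and $(1+\log r)^2\le2r$ for $r\ge1$, we get

$$\frac{\gamma_u(a)}a\le2\,\frac{\gamma_u(x)}x\quad(0<x\le a),\qquad\int_0^\infty\gamma_u(x)\gamma_0(x)\frac{dx}x\le8\gamma(u).\tag{7}$$

Since $\int_0^1(1+|\log x|)^2dx=5$, the first bound in (6) also gives

$$\gamma_u*|b|\le20\|b\|_\infty\gamma_u\quad\text{for bounded }b\text{ supported in }[0,4].\tag{8}$$

*Step 2: The singularity.* Define $k_0(1-x)=\gamma_0(x)/x$ and $k_0(1+x)=-\gamma_0(x)/x$ for $0<x<1/2$, and $k_0=0$ elsewhere. Then $\|k_0\|_1\le1$. We claim the one-sided bound

$$(\gamma_u*k_0)(a)\le K\gamma_u(a),\qquad a>0,\ u\in\mathbb R.\tag{9}$$

For $a\le1/2$ the left side vanishes, and for $a\ge2$ the first bound in (6) suffices. In between we have $\gamma(u)\le3\gamma_u(a)$, so a bound $K\gamma(u)$ is enough.

If $1/2<a\le1$, then (7) gives $k_0(a-x)\le2\gamma_0(x)/x$, and the left side of (9) is at most $16\gamma(u)$. If $a=1+t$ with $0<t<1$, it equals

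$$\int_0^{1/2}\big[\gamma_u(t+x)-\gamma_u(t-x)\big]\gamma_0(x)\frac{dx}x.$$

For $x\ge t/2$ the bracket is at most $6\gamma_u(x)$ by (7). For $x<t/2$ it is at most $32\gamma_u(x)$, because $|\gamma_u'(y)|\le8\gamma_u(y)/y\le16\gamma_u(x)/x$ for $y\ge x$. The second part of (7) now proves (9).

*Step 3: The survival function.* Integrate $k_0$ twice from zero, and multiply by a smooth function that equals one on $[0,3/2]$ and zero on $[2,\infty)$. The result $q$ is supported in $[1/2,2]$, and $k=q''-q'$ differs from $k_0$ by a bounded function. Put $w(a)=-q(a)/a$ and $v=\varepsilon\mathcal Lw$ for a small $\varepsilon>0$. Then $z(z-1)v'(z)=\varepsilon\mathcal Lk(z)$. For $m>0$ and $s\ge0$ define

$$\nu(m,s)=(m+s)e^{v(z)},\qquad z=1+s/m,$$

and set $\nu(0,s)=s$. Differentiation gives

$$m\,\partial_m\log\nu(m,s)=\frac{1-\varepsilon\mathcal Lk(z)}z.\tag{10}$$

The function $g(u)=-\frac{d}{du}\varphi_0(e^u)$ satisfies $g(u+\log z)/z=\mathcal L\gamma_u(z)$. Let $u=\log m$, so that $\log\nu=u+\log z+v(z)$. For small $\varepsilon$ we have $|v|<1/2$, and (6) permits a Taylor expansion in $v(z)$. Together with (10) it yields

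$$-m\,\partial_m\varphi_0(\nu(m,s))=\mathcal L\rho_u(z),\tag{11}$$

where, with $\gamma_{u,j}(a)=\gamma^{(j)}(\log a-u)$,

$$\rho_u=\gamma_u-\varepsilon\,\gamma_u*k+\sum_{j\ge1}\frac{(-\varepsilon)^j}{j!}\,\gamma_{u,j}*w^{*(j-1)}*(w-\varepsilon\,w*k).$$

The functions $k-k_0$, $w$ and $w*k$ are bounded and supported in $[0,4]$. By (8) and (9), $\gamma_u*k\le K\gamma_u$. By (6) and (8), the $j$-th term of the series is at most $(K\varepsilon)^j\gamma_u$ in modulus. These constants do not depend on $\varepsilon\le1$. We may therefore fix $\varepsilon$ such that $\rho_u\ge0$ for all $u$.

By (11) with $s=0$, the function $e^{-a}\rho_{\log m}(a)/m$ is a probability density in $(m,a)\in(0,\infty)^2$. Let $(Z,S)$ have this density, and put $X_i'=ZE_i/S$, where the $E_i$ are unit exponential variables independent of each other and of $(Z,S)$. Integrating (11) gives

$$\mathbb P(Z>m,\ X_i'>x_i\text{ for all }i)=\varphi_0\Big(\nu\Big(m,\sum_ix_i\Big)\Big).$$

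So the exchangeable sequence $X_i=\min(Z,X_i')$ has survival function $\varphi_0(\nu(\|\mathbf x\|_\infty,\|\mathbf x\|_1))$.

By Theorem 2.3, applied to the pair $(e^{v(1)}Z,X_1')$, there is a $p\ge1$ for which $\nu(m^p,s^p)^{1/p}$ is convex and non-decreasing. Hence $\nu(\|\mathbf x\|_\infty^p,\|\mathbf x\|_p^p)^{1/p}$ is a symmetric, orthant-monotonic norm. Up to normalization, it is the function $N$ of the sequence $(X_i^{1/p})$, which is our example. Taking this power multiplies all exponents by $p$, so it remains to bound the exponents of $(X_i)$.

*Step 4: The exponents.* Let $d$ be large, and let $\beta\le1/2$ be an exponent of $(X_1,\dots,X_d)$. Put

$$\eta=d^{-1/4},\qquad r=\lfloor d/3\rfloor,\qquad z=\frac{r+1}{1-\eta}.$$

Consider the point with $x_1=x_2=1$ and $x_3=\dots=x_d=(z-3)/(d-2)\in(0,1)$. There $m=1$ and $s=z-1$. We apply Theorem 1.1 with $I=\{1,\dots,r+2\}$, using the step $t$ in $x_1,x_2$ and steps tending to zero in the other coordinates. For $\Psi=(-\partial_s)^r\nu^\beta$ this gives

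$$\Psi(1,s)-2\Psi(1+t,s+t)+\Psi(1+t,s+2t)\le0.$$

Dividing by $t$ and letting $t\downarrow0$, we obtain $\partial_m\Psi(1,s)\ge0$.

By (10), at $m=1$,

$$\partial_m\nu^\beta=\beta z^{\beta-1}e^{\beta v}(1-\varepsilon\mathcal Lk)=\beta z^{\beta-1}(1-\varepsilon\mathcal Lk_0+\mathcal Lb).$$

Expanding the exponential shows that $\|b\|_1+\|b\|_\infty\le K$. Further, $z^{\beta-1}$ is a positive multiple of $\mathcal Le_\beta(z)$, where $e_\beta(a)=a^{-\beta}1_{\{a>0\}}$.

Let $A$ be gamma distributed with shape $r+1$ and rate $z$. The inequality $\partial_m\Psi\ge0$ then reads

$$\varepsilon\,\mathbb E[(e_\beta*k_0)(A)]\le\mathbb E[e_\beta(A)]+\mathbb E[(e_\beta*b)(A)]\le K.\tag{12}$$

For the last bound we used $\mathbb E[1/A]=z/r$ and $e_\beta(a)\le1+a^{-1/2}1_{\{0<a<1\}}$.

The variable $A$ has mean $1-\eta$ and variance at most $3/d$. Its density decreases to the right of the mean. By Chebyshev's inequality, the density on $[1,\infty)$ is therefore at most

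$$\frac2\eta\,\mathbb P(A>1-\eta/2)\le24\,d^{-1/4}.$$

The negative part of $k_0$ lives on $(1,3/2)$, so its contribution to the left side of (12) is bounded.

For the positive part, note that $1-2\eta<A<1$ with probability at least $1/2$. On this event, $e_\beta(A-1+x)\ge x^{-\beta}$ for $x>2\eta$. Hence (12) implies

$$\int_{2\eta}^{1/2}x^{-\beta}\gamma_0(x)\frac{dx}x\le K.$$

For $d=d_n$ with $n$ large, the range of integration contains $[e^{-2c_n},e^{-c_n}]$. Also $\int_{c_n}^{2c_n}\gamma\ge2^{-n}/10$. Thus $e^{\beta c_n}\le K2^n$, so that $\min(\beta_{d_n},1/2)\,c_n\le Kn$. As $c_n\ge n^2$, this gives $\beta_{d_n}\log d_n\le Kn$ for large $n$. The claim follows from $\omega_{d_n}\ge n^2$. $\square$

For $\omega_d=\log d$ we obtain $\beta_d\to0$. All finite sections of this sequence have Archimax survival copulas. By the uniqueness part of Theorem 3.2, their generators have the form $\varphi(cx^{1/\beta})$ with $\beta\le\beta_d$. So no single generator serves for all $d$.

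Moreover, $\varphi(x^{1/\beta})$ tends to a step function as $\beta\to0$, so these generators are not convex when $d$ is large. Theorem 3.2 would therefore be false if $d$-monotonicity were part of the definition of Archimax copulas.

## 5 Reciprocal Archimax copulas

The reciprocal Archimax copulas of [10] belong to max-infinitely divisible vectors whose exponent measure has a norm-symmetric survival function. Exponent measures have infinite mass, so the argument leading to (3) is not available. In fact, Theorem 2.3 does not extend to them.

**Lemma 5.1.** (Smooth norms) Let $N$ be an orthant-monotonic norm that equals one at the unit vectors. Suppose that on $[0,\infty)^d\setminus\{\mathbf 0\}$ it is $d$ times continuously differentiable, with strictly positive first partial derivatives. Then $N^{-s}$ is the survival function of an exponent measure for all large $s$.

**Proof.** On the compact set $\{\mathbf x\ge\mathbf 0:N(\mathbf x)=1\}$, the chain rule gives, uniformly,

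$$(-1)^d\partial_1\cdots\partial_dN^{-s}=s^d\prod_i\partial_iN+O(s^{d-1}).$$

For large $s$ this is positive, and by homogeneity it is then positive on the whole orthant. Since $N^{-s}$ vanishes at infinity, the measure with this density has survival function $N^{-s}$. Its marginal tails $x_i^{-s}$ are finite and tend to zero, so it is an exponent measure. $\square$

**Example 5.2.** (A norm without exponent) Lemma 5.1 applies to

$$N(\mathbf x)=\tfrac1{11}\Big(10\sqrt{(|x_1|+|x_2|)^2+x_3^2}+\|\mathbf x\|_1\Big).$$

A stable tail dependence function is non-decreasing and submodular, so its logarithm is submodular too. An exponent would therefore imply
$$N(0,0,1)\,N(1,1,1)\le N(1,0,1)\,N(0,1,1).$$
Here the left side exceeds $2.3$ and the right side is below $2.2$. By Theorem 2.3, no random vector satisfies Assumption 2 with this norm, although an exponent measure with $N$-symmetric survival function exists.

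## 6 Conclusion and outlook

Among copulas with a regular diagonal, the Archimax copulas are exactly those with a non-cyclic group of symmetries, and exactly those that commute with their nested diagonals. In finite dimensions, the restriction to stable tail dependence functions loses no norm-symmetric law, up to a power transformation. For sequences and for exponent measures it does.

Two questions remain. Theorem 2.3 covers generators with a zero, such as $(1-x)_+$, but Theorem 3.2 does not, and an extension would have to work with a semigroup of distortions. We also do not know how to describe all norms on sequences that admit a generator.
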